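# Distributed adaptive stabilization with size-independent bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uncertain systems $\dot x=(A-K(t)B)x+d$ in which each entry of the diagonal gain $K(t)$ is adapted from one local state. We ask when convergent local gains can stabilize a family of such systems with bounds that do not depend on the number of states. For matrices $B$ with uniformly bounded absolute row sums, we show that this is possible if and only if their principal submatrices have uniformly bounded inverses. Positive gains suffice if and only if, in addition, all principal minors are positive. The bounds hold at each node in probability, for all $A$, initial states and exponentially weighted disturbances of a given size. Necessity is proved for laws that rest while the local state is zero.

One explicit switching law, in an alternating-sign and a nondecreasing version, attains both conditions. It is the same at every node and uses one private random number. It needs no communication and no knowledge of the plant or the network. With an added offset, it also handles gains acting on the right of $B$, and synchronizes nonlinear networks with unknown control directions. The gains can be very large, so the results concern what is achievable in principle.

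## 1. Background and motivations

### 1.1 Adaptive stabilization with scalar and matrix gains

High-gain adaptive control stabilizes an unknown plant by raising a gain until the state stops growing. Byrnes and Willems [2] showed that $\dot k=\|x\|_2^2$ stabilizes $\dot x=(A-kB)x$ for every $A$ if $-B$ is Hurwitz. That law uses the whole state. To obtain a law suited to large networks, Sun, Rantzer, Li and Robertsson [1] replaced $k$ by a diagonal matrix with local updates $\dot k_i=c_i|x_i|^{p_i}$. Their sufficient condition is that $B$ be an H-matrix with positive diagonal.

Two questions remain. The first is which matrices $B$ admit stabilizing local gains. The second concerns scalability, the motivation of [1]. A local update costs the same in a network of any size, but its transients and final gains may still grow with the network. We determine when this can be prevented.

### 1.2 Scalable adaptive stabilization: problem formulation

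Following [1], we distinguish
$$\dot x=(A-K(t)B)x+d(t),\qquad\text{System (I)}\tag{1}$$
and
$$\dot x=Ax-Bu+d(t),\quad u=K(t)x,\qquad\text{System (II)}\tag{2}$$
where $x\in\mathbb R^n$, $K=\operatorname{diag}\{k_1,\dots,k_n\}$, and $d$ is a measurable disturbance.

Throughout, $\|\cdot\|$ is the maximum norm or the induced row-sum norm. We fix a design rate $\mu\ge0$. The data $(A,d,x(0))$ have *size at most* $\rho$ if
$$\|A\|\le\rho,\qquad \|x(0)\|\le\rho,\qquad \|d(t)\|\le\rho e^{-\mu t}.$$
For $\mu>0$ the goal is exponential convergence. For $\mu=0$ it is boundedness under persistent disturbances.

**Definition 1 (Local gain law).** A local gain law gives $k_i$ as a causal function of the signal $x_i$ and of a private random variable. The gain keeps a deterministic value $k_i^0$ as long as $x_i$ has been identically zero. The laws are assumed well posed: with any system (1) on any subset of the nodes they generate a unique solution, which continues as long as states and gains stay bounded.

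**Definition 2 (Scalable stabilizability).** Let $\mathcal F$ be a family of square matrices of arbitrary sizes. It is *scalably stabilizable* if local gain laws can be assigned to each $B\in\mathcal F$ so that the following holds. For every $\rho\geq1$ and $B\in\mathcal F$ there are almost surely finite random variables $C_1,\dots,C_n$ such that:

1. Almost surely, for all data of size at most $\rho$, the gains in (1) converge, and $e^{\mu t}|x_i(t)|\le C_i$ and $|k_i(t)|\le C_i$ for all $i$ and $t$.
2. For each $\rho$, $\ \sup_{B\in\mathcal F}\max_i\mathbb P(C_i>c)\to0$ as $c\to\infty$.

Deterministic laws with a common constant bound are a special case. The definition allows the laws to depend on $B$, although ours will not.

### 1.3 Earlier work

Centralized controllers cope with unknown control directions by oscillating or switching gains [3–6]. Our law borrows sign switching, threshold switching and exponential weighting from this literature. Unknown directions in multi-agent systems are treated in [10] and surveyed in [11]. In classical decentralized adaptive control [7,8], and in the small-gain stabilization of infinite networks [9], each input drives its own subsystem. Here the inputs are coupled through $B$, and the coupling may exceed the diagonal.

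For a known matrix, Fisher and Fuller [12] obtained a stabilizing diagonal gain from nested nonzero principal minors. Locatelli and Schiavoni [13] characterized the simultaneous stabilization of all principal submatrices; see also [14]. We use their idea of separated time scales. Their gains use one scale per state and do not give bounds uniform in $n$.

Random priorities and the counting of monotone paths come from distributed algorithms [15,16]. To our knowledge, an exact condition for size-independent adaptive stabilization with coupled inputs has not been given before.

### 1.4 Contributions and paper organization

Theorem 1 characterizes scalable stabilizability for families with bounded row sums. For a single matrix and positive gains, it replaces the sufficient H-matrix condition by the necessary and sufficient P-matrix condition. Theorem 2 shows that one explicit law suffices. Under this law, all moments of each node's overshoot are bounded independently of $n$.

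Section 2 gives a locality property of matrix inverses that needs no sparsity. Section 3 treats System (I). Section 4 treats System (II) with an offset added to the input. Section 5 applies the results to synchronization, and Section 6 concludes. The matrix lemmas are proved in the appendix.

## 2. Definitions and preliminaries

### 2.1 Notations

Let $V=\{1,\dots,n\}$. For $S\subseteq V$, $B_S$ is the principal submatrix on $S$ and $\mathbf 1_S$ is the indicator vector. Row vectors satisfy $\|\eta M\|_1\le\|\eta\|_1\|M\|$. The length of an interval $J$ is $|J|$. We put $\operatorname{sgn}0=1$ and $\det B_\emptyset=1$.

### 2.2 P-matrices and principal inverses

**Definition 3.** A matrix is a *P-matrix* if all its principal minors are positive. We write
$$\nu(B)=\max_{\emptyset\ne S\subseteq V}\|B_S^{-1}\|,$$
with $\nu(B)=\infty$ if some $B_S$ is singular.

An H-matrix with positive diagonal is a P-matrix. It satisfies $\nu(B)\le\|M_B^{-1}\|$, where $M_B$ is its comparison matrix [21, Section 2.5].

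**Definition 4.** Let $\beta\ge1$. A pair $(B,W)$ is *$\beta$-regular* if $\|B\|\le\beta$, $\nu(B)\le\beta$, and $W$ is a nonnegative matrix with $\|W\|\le1$ and $|b_{jl}|\le\beta w_{jl}$ for $j\ne l$.

The matrix $W$ describes the coupling pattern. When $\|B\|,\nu(B)\le\beta$, one can always take $w_{jl}=|b_{jl}|/\beta$.

For $i\in S$, let $\eta=\eta(i,S)$ be row $i$ of $B_S^{-1}$, extended by zeros. For every vector $z$,
$$\sum_{j\in S}\eta_j(Bz)_j=z_i+\sum_{j\notin S}(\eta B)_jz_j. \tag{3}$$

**Lemma 1.** *If $(B,W)$ is $\beta$-regular, then $\|\eta\|_1\le\beta$, $\|\eta B\|_1\le\beta^2$ and $|\eta_i|\ge1/(2\beta^3)$. If $B$ is a P-matrix, then $\eta_i>0$.*

For an integer $L\ge1$, define the *weight* of $G\subseteq V$ seen from $i$ by
$$Q_L(i,G)=\sum_{j\in G}\big[(I_n+LW)^L\big]_{ij}.$$
It is additive in $G$, and $Q_L(i,V)\le(L+1)^L$. The next lemma says that a set of small weight contributes little to (3), whatever $S$ is. It plays the role of the decay estimate for inverses of band matrices [17].

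**Lemma 2.** *Let $(B,W)$ be $\beta$-regular, $i\in S$, $G\cap S=\emptyset$ and $Q_L(i,G)<1$. Then*
$$\sum_{j\in G}|(\eta B)_j|\le 4\beta^4/L .$$

## 3. Scalable adaptive stabilization: System (I) case

### 3.1 Scalable stabilizability

**Theorem 1.** *Let $\mathcal F$ be a family of square matrices with $\sup_{B\in\mathcal F}\|B\|<\infty$.*

*(i) $\mathcal F$ is scalably stabilizable if and only if $\sup_{B\in\mathcal F}\nu(B)<\infty$.*

*(ii) It is scalably stabilizable with positive gains if and only if, in addition, every $B\in\mathcal F$ is a P-matrix. The gains can then be chosen nondecreasing.*

*In particular, for a single matrix the two conditions are that all principal minors be nonzero and positive, respectively.*

The proof is in Section 3.4. We first compare the conditions with those of [1,2].

**Example 1.** Let $\Pi$ be a $3\times3$ cyclic permutation matrix and $B_0=I_3+3\Pi$. The principal minors of $B_0$ equal $1$ or $28$, and $\nu(B_0)=4$. Consider all matrices
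$$B=I_N\otimes B_0+E\otimes I_3,\qquad N\ge1,\quad\|E\|\le1/8 .$$
A Neumann series gives $\nu(B)\le8$. Shrinking $E$ continuously to zero shows that $B$ is a P-matrix. The family is therefore scalably stabilizable with nondecreasing gains. Yet $B_0$ has eigenvalues with real part $-1/2$, so each $B$ has an eigenvalue with real part at most $-3/8$. Neither the H-matrix condition nor the Byrnes–Willems condition holds.

**Example 2.** The matrix $\left[\begin{smallmatrix}2&3\\-1&-1\end{smallmatrix}\right]$ of [1, Example 1] has principal minors $2,-1,1$. It is stabilizable in the sense of Definition 2, but not with positive gains.

**Example 3.** The $n\times n$ matrix with ones on the diagonal and $-1$ on the subdiagonal is an M-matrix with $\nu(B)=n$. This family is not scalably stabilizable. Thus the H-matrix property alone does not give scalability.

### 3.2 A universal updating law

Define
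$$\sigma_1=1,\qquad\sigma_{m+1}=\lceil\ln(m+2)\rceil\,\sigma_m,\qquad\kappa(y)=\exp\big(e^{y^2}\big).$$
Node $i$ has a fixed *label* $\theta_i\in[0,1/2]$. It forms $z_i(t)=e^{\mu t}x_i(t)$ and stores the *record*
$$s_i(t)=\max_{0\le\tau\le t}|z_i(\tau)|. \tag{4}$$
Its gain is
$$k_i=\begin{cases}1,& s_i<1,\\[2pt] \varepsilon^{\lfloor s_i\rfloor}\,\kappa(m+\theta_i),&\sigma_m\le s_i<\sigma_{m+1}.\end{cases}\tag{5}$$
In the second case we say that the node is in *round* $m$. For $\varepsilon=-1$ the gain changes sign whenever the record reaches a new integer. For $\varepsilon=1$ it is positive and nondecreasing.

**Theorem 2.** *Let $(B,W)$ be $\beta$-regular and $\rho\ge1$. Let $\varepsilon=-1$, or let $\varepsilon=1$ and $B$ be a P-matrix. There are $M_i\in\mathbb N\cup\{\infty\}$, determined by $W,\beta,\rho,\mu$ and the labels, with the following property. If all $M_i$ are finite, then for all data of size at most $\rho$ the closed loop (1), (4), (5) has a unique solution on $[0,\infty)$, and*
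$$|x_i(t)|\le\sigma_{M_i+1}e^{-\mu t},\qquad|k_i(t)|\le\kappa(M_i+1).$$
*The gain $k_i$ switches at most $\sigma_{M_i+1}$ times. Moreover:*

*(a) If the labels are distinct, all $M_i$ are finite.*

*(b) If the labels are independent and uniform on $[0,1/2]$, then for every $i$,*
$$\mathbb P(M_i\ge2h)\le\frac{2q^h}{h!}\quad(h\ge m_0),\qquad \mathbb E\,\sigma_{M_i+1}^{\,p}\le c_p\quad(p\ge1).$$

*(c) There are labels, depending only on $W$ and $\beta$, for which $M_i\le\bar M$ for all $i$.*

*The constants $q,m_0,\bar M$ depend only on $\beta,\rho,\mu$, and $c_p$ depends on these and $p$. None depends on $n$ or $W$.*

In case (b), the nodes share only $\mu$, $\varepsilon$ and the time origin. Case (c) shows that a known coupling pattern and a known $\beta$ give a sure bound for all nodes at once.

The idea of the proof is as follows. Consider a node whose gain is much smaller than those of the large-amplitude nodes around it. These faster nodes can be eliminated by (3). What remains is a scalar loop whose control direction is the sign of $\eta_i$, and the node cannot finish its round. In later rounds its amplitude is negligible. Nodes therefore stop locally in the order of their labels, and long decreasing chains of random labels are rare.

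Two difficulties arise. A node with a small state may keep a small gain, so the set of fast nodes changes with time. Also, distant nodes may have arbitrarily large amplitudes. Lemma 4 deals with both.

### 3.3 Analysis of the updating law

Keep the assumptions of Theorem 2 on $B$, $W$ and $\varepsilon$. We study an absolutely continuous $z$ on a compact interval $[0,\bar t\,]$ that satisfies (4), (5) and
$$\dot z=\tilde Az+K(t)\big(v(t)-Bz\big),\qquad\|\tilde A\|,\ \|v(t)\|,\ \|z(0)\|\le\rho, \tag{6}$$
with $\tilde A$ constant. Both systems will be reduced to this form.

Put $\delta_m=e^{-m^2/2}$ and $\Lambda_m=\exp(e^{m^2/2})$. The derivative of $e^{y^2}$ is at least $e^{m^2}$ for $y\ge m\ge1$. Hence
$$\kappa(y')\ge\Lambda_m\,\kappa(y)\quad\text{if } y\ge m\text{ and } y'\ge y+\delta_m. \tag{7}$$
Let $L=\lceil64\beta^6\rceil$ and $q=(L+1)^L$. Choose $m_0=m_0(\beta,\rho)\ge4\beta^4$ so that, for all $m\ge m_0$,
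$$\rho<\sigma_m,\qquad2\beta^2\sigma_{m+1}\le\kappa(m),\qquad2\sigma_{m+2}^2\le\Lambda_m\sigma_{m+1}^2,\qquad 2m\delta_m\le 1/m!,\tag{8}$$
$$2\beta\rho+\frac{8\beta^6\sigma_{m+1}}m\le\beta^2\sigma_m,\qquad\big((m+1)^m+1\big)\big(1+6\beta\sigma_{m+1}^2\big)\le\Lambda_{m-1},\tag{9}$$
$$\sigma_{m+1}\ge\max\{8\beta^2\sigma_m,\ 4q+4\},\qquad2\beta^3\big(1+6\beta\sigma_{m+1}^2\big)<\Lambda_m.\tag{10}$$
Such an $m_0$ exists. Indeed, $\sigma_{m+1}/\sigma_m$ tends to infinity and is $o(m)$, while $\sigma_{m+1}\le(m+1)^m$ and $\Lambda_{m-1}$ outgrows every power of $(m+1)^m$. Note also that $\delta_{m-1}\le1/4$ for $m\ge m_0$.

Let $(E_m)$ be the statement that
$$\Big|\int_Jz_i\,dt\Big|\le2\beta^2\sigma_m|J|+\frac1{\kappa(m-1/4)}$$
for every node $i$ and every interval $J\subseteq[0,\bar t\,]$. It says that every state looks moderate after averaging over time, however high its peaks are.

**Lemma 3 (Fast nodes).** *Let $m\ge m_0$ and assume $(E_{m+1})$. If $s_j\ge\sigma_m$ on an interval $J$, then*
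$$\Big|\int_J(Bz)_j\,dt\Big|\le2\rho|J|+\frac{6\sigma_{m+1}^2}{\kappa(m+\theta_j)} .$$

**Proof.** By (6), $(Bz)_j=v_j+\big((\tilde Az)_j-\dot z_j\big)/k_j$. Cut $J$ into the pieces on which $\lfloor s_j\rfloor$, and hence $k_j$, is constant. At most $\sigma_{\ell+1}$ pieces belong to round $\ell\ge m$. On such a piece $J'$ we have $|z_j|\le\sigma_{\ell+1}$. Then $(E_{m+1})$ and (8) give
$$\Big|\int_{J'}\big((\tilde Az)_j-\dot z_j\big)dt\Big|\le\rho\,\kappa(m)|J'|+\rho+2\sigma_{\ell+1}\le\rho\,\kappa(m)|J'|+3\sigma_{\ell+1}.$$
Divide by $|k_j|=\kappa(\ell+\theta_j)\ge\kappa(m)$, sum over the pieces, and add the contribution of $v_j$. The total is at most
$$2\rho|J|+\sum_{\ell\ge m}\frac{3\sigma_{\ell+1}^2}{\kappa(\ell+\theta_j)}.$$
By (7) and (8), each term of the series is at most half the preceding one. ∎

**Lemma 4 (Averaged bound).** *$(E_m)$ holds for every $m\ge m_0$.*

**Proof.** Since $z$ is bounded on $[0,\bar t\,]$, the statement holds for all sufficiently large $m$. We use downward induction, so assume $(E_{m+1})$.

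Let $\tau_j$ be the first time with $s_j\ge\sigma_m$, and let $\tau_j=\infty$ if there is none. Fix $i$ and $J$. Before $\tau_i$ we have $|z_i|<\sigma_m$, so that part of $J$ contributes at most $\sigma_m$ times its length. We may therefore assume that $J$ starts at a time $t_0\ge\tau_i$.

Given $t_l$, let $t_{l+1}$ be the first $t\in J$ with
$$Q_m\big(i,\{j:t_l<\tau_j\le t\}\big)\ge1,$$
or the right end of $J$ if there is none. The total weight is at most $(m+1)^m$, so this cuts $J$ into at most $(m+1)^m+1$ intervals.

On one such interval $J'=[t_l,t_{l+1}]$, put
$$S=\{j:\tau_j\le t_l\},\qquad G=\{j:t_l<\tau_j<t_{l+1}\}.$$
Then $i\in S$ and $Q_m(i,G)<1$. Nodes outside $S\cup G$ satisfy $|z_j|\le\sigma_m$ on $J'$.

Integrate (3) with $\eta=\eta(i,S)$. Apply Lemma 3 on $S$, and Lemma 2 with $(E_{m+1})$ on $G$. Together with Lemma 1, this gives
$$\Big|\int_{J'}z_i\,dt\Big|\le\beta\Big(2\rho|J'|+\frac{6\sigma_{m+1}^2}{\kappa(m)}\Big)+\beta^2\sigma_m|J'|+\frac{4\beta^4}m\Big(2\beta^2\sigma_{m+1}|J'|+\frac1{\kappa(m)}\Big).$$
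By (9) and $m\ge4\beta^4$, the right side is at most
$$2\beta^2\sigma_m|J'|+\frac{1+6\beta\sigma_{m+1}^2}{\kappa(m)}.$$
Now sum over the intervals. By (9) and (7), the constant terms add up to at most $\Lambda_{m-1}/\kappa(m)\le1/\kappa(m-1/4)$. ∎

**Lemma 5 (A locally slowest node stops).** *Let $m\ge m_0$ and*
$$G_1=\{j\ne i:\ s_j(\bar t\,)\ge\sigma_m,\ \theta_j<\theta_i+\delta_m\}.$$
*If $Q_L(i,G_1)<1$, then $s_i(\bar t\,)<\sigma_{m+1}$.*

**Proof.** Write $Y=\sigma_{m+1}$ and $\gamma=\kappa(m+\theta_i)$, and suppose that $s_i(\bar t\,)\ge Y$. We have $|z_i(0)|<\sigma_m\le Y/2$. For each integer $p\in[Y/2,Y]$, let $t_p$ be the first time with $|z_i|=p$. On $[t_p,t_{p+1})$ the gain is $k_i=\varepsilon^p\gamma$.

*Step 1: an interval in which little weight becomes fast.* Consider the sets
$$\{j:s_j(t_p)<\sigma_m\le s_j(t_{p+2})\},\qquad p=Y-2,\,Y-4,\dots,\quad p\ge Y/2 .$$
They are disjoint, and by (10) there are more than $q$ indices $p$. One of these sets, $G_2$, therefore has $Q_L(i,G_2)<1$. Fix its index $p$ and put
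$$F=\{j\notin G_1\cup\{i\}:s_j(t_p)\ge\sigma_m\},\qquad S=F\cup\{i\},\qquad\eta=\eta(i,S).$$
The sets $G_1$ and $G_2$ are disjoint from $S$. Every $j\in F$ has $\theta_j\ge\theta_i+\delta_m$, so $\kappa(m+\theta_j)\ge\Lambda_m\gamma$ by (7). Every node outside $S\cup G_1\cup G_2$ has $|z_j|<\sigma_m$ on $[t_p,t_{p+2}]$.

*Step 2: the correct sign.* There is $p'\in\{p,p+1\}$ such that $\eta_ik_i>0$ on $[t_{p'},t_{p'+1})$. For $\varepsilon=-1$ this holds because the signs alternate. For $\varepsilon=1$ it follows from Lemma 1.

Replacing $(z,v)$ by $(-z,-v)$ if necessary, assume $z_i(t_{p'+1})=p'+1$. Let $J$ run from the last earlier time with $z_i=p'$ to $t_{p'+1}$. Then $J\subseteq[t_{p'},t_{p'+1}]$, $z_i\ge Y/2$ on $J$, and $\int_J\dot z_i\,dt=1$.

*Step 3: elimination of the fast nodes.* Equations (3) and (6) give
$$\frac{\eta_i}{k_i}\dot z_i+z_i=\eta_i\Big(v_i+\frac{(\tilde Az)_i}{k_i}\Big)+\sum_{j\in F}\eta_j(Bz)_j-\sum_{j\notin S}(\eta B)_jz_j. \tag{11}$$
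The integral of the left side over $J$ is at least $|\eta_i|/\gamma+Y|J|/2$.

For the right side, $(E_{m+1})$ and (7) yield
$$\Big|\int_Jz_j\,dt\Big|\le2\beta^2Y|J|+\frac1{\Lambda_m\gamma}\qquad\text{for all }j. \tag{12}$$
By (8) and (12), the integral of $v_i+(\tilde Az)_i/k_i$ has modulus at most $2\rho|J|+1/(\Lambda_m\gamma)$. With Lemma 3, the first two terms on the right of (11) thus contribute at most
$$2\beta\rho|J|+\frac{6\beta Y^2}{\Lambda_m\gamma}.$$

By Lemma 2, the coefficients $|(\eta B)_j|$ on $G_1\cup G_2$ sum to at most $8\beta^4/L\le1/(8\beta^2)$. By (12), these nodes contribute at most $Y|J|/4+1/(\Lambda_m\gamma)$. The remaining nodes contribute at most $\beta^2\sigma_m|J|$. Therefore
$$\frac{|\eta_i|}\gamma+\frac Y2|J|\le\Big(2\beta\rho+\beta^2\sigma_m+\frac Y4\Big)|J|+\frac{1+6\beta Y^2}{\Lambda_m\gamma}.$$
By (9) and (10), $2\beta\rho+\beta^2\sigma_m\le2\beta^2\sigma_m\le Y/4$. Hence
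$$|\eta_i|\le\frac{1+6\beta Y^2}{\Lambda_m}<\frac1{2\beta^3},$$
which contradicts Lemma 1. ∎

**Proposition 1.** *There are $M_i\in\mathbb N\cup\{\infty\}$, determined by $W,\beta,\rho$ and the labels, such that every solution of (4)–(6) on a compact interval has $s_i<\sigma_{M_i+1}$, where $\sigma_\infty=\infty$. They satisfy (a)–(c) of Theorem 2, with constants depending only on $\beta,\rho$ and, for $c_p$, on $p$.*

**Proof.** Put $U_{m_0}=V$ and
$$U_{m+1}=\Big\{i\in U_m:\ Q_L\big(i,\{j\in U_m\setminus\{i\}:\theta_j<\theta_i+\delta_m\}\big)\ge1\Big\}.$$
By Lemma 5 and induction, $s_i(\bar t\,)\ge\sigma_m$ implies $i\in U_m$. We can therefore take $M_i=\sup\{m:i\in U_m\}$.

*(a)* Once $\delta_m$ is below all differences of labels, each step removes the remaining node with the smallest label.

*(b)* Let $h\ge m_0$ and $Q=(I_n+LW)^L$. For $m\ge h$,
$$\mathbf 1_{U_{m+1}}(i)\le\sum_{j\ne i}Q_{ij}\,\mathbf 1\{\theta_j<\theta_i+\delta_h\}\,\mathbf 1_{U_m}(j).$$
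Apply this for $m=2h-1,\dots,h$. It bounds $\mathbf 1_{U_{2h}}(i)$ by a sum over walks $i=j_0,j_1,\dots,j_h$ whose consecutive nodes are distinct. Each walk contributes $\prod_l Q_{j_{l-1}j_l}$ times the indicator of the event
$$\theta_{j_l}<\theta_{j_{l-1}}+\delta_h,\qquad l=1,\dots,h.$$
The products sum to at most $q^h$.

On this event, either the labels strictly decrease along the walk, or some consecutive difference lies in $[0,\delta_h)$. The first case has probability at most $1/(h+1)!$, and is impossible if a node repeats. The second has probability at most $2h\delta_h\le1/h!$. Thus $\mathbb P(M_i\ge2h)\le2q^h/h!$. It follows that
$$\mathbb E\,\sigma_{M_i+1}^{\,p}\le\sigma_{2m_0}^p+\sum_{h\ge m_0}\sigma_{2h+2}^p\,\frac{2q^h}{h!}.$$
The series converges because $\ln\sigma_{2h+2}=O(h\ln\ln h)$.

*(c)* We use a lemma of K. Ball; see [18, Lemma 3]. For a nonnegative matrix with zero diagonal and row sums at most one, and any integer $r\ge1$, the indices can be split into $r$ classes so that each row has sum at most $2/r$ over its own class.

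Apply it to the off-diagonal part of $Q/q$ with $r=2q+1$. Each node then sees weight less than one from the other members of its class. Give the $l$-th class the label $l/(2r)$, and choose $m_1\ge m_0$ with $\delta_{m_1}\le1/(2r)$. For $m\ge m_1$, the lowest class present in $U_m$ is absent from $U_{m+1}$. Hence $M_i\le m_1+r$. ∎

**Proof of Theorem 2.** The vector $z=e^{\mu t}x$ satisfies (6) with $\tilde A=A+\mu I_n$ and $v=e^{\mu t}K^{-1}d$. Since $|k_i|\ge1$, the bounds in (6) hold with $\rho+\mu$ in place of $\rho$.

Between switches the system is linear, and a bounded $z$ causes only finitely many switches. So there is a unique maximal solution, and it continues as long as $z$ is bounded. Proposition 1 bounds $z$ uniformly on all compact subintervals. The solution is therefore global, and the remaining statements follow from (5). ∎

### 3.4 Proof of Theorem 1

*Sufficiency.* Use Theorem 2(a),(b) with independent uniform labels. Take $\varepsilon=-1$ for (i), $\varepsilon=1$ for (ii), and $C_i=\max\{\sigma_{M_i+1},\kappa(M_i+1)\}$.

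*Necessity: reduction to a principal submatrix.* Suppose that $\mathcal F$ is scalably stabilizable. Zero data give $k_i\equiv k_i^0$, so $|k_i^0|\le c_0$ for a constant $c_0$ common to the family. Put $\rho=1+\mu+c_0\sup_{\mathcal F}\|B\|$. For this $\rho$, choose $c$ with $\mathbb P(C_j>c)\le1/8$ for all $B$ and $j$.

Fix $B\in\mathcal F$ and a nonempty $S\subseteq V$. With $e_j$ the unit vectors, take
$$A=-\mu I_n+\sum_{j\notin S}k_j^0e_je_j^TB,\qquad x(0)=0,\qquad d=e^{-\mu t}w,$$
where $w$ is supported on $S$ and $\|w\|\le1$. These data have size at most $\rho$. By well-posedness, the nodes outside $S$ stay at zero. Then $z=e^{\mu t}x_S$ satisfies
$$\dot z=w-K_S(t)B_Sz. \tag{13}$$
Almost surely, for every such $w$, the solution $z$ is bounded and $K_S(t)$ has a limit $K^\infty$. We choose $w$ successively, constant on each $J_l=[l^2,(l+1)^2)$, $l\ge0$.

*Necessity in (i).* If $B_S$ is singular, let $\eta\ne0$ satisfy $\eta B_S=0$. Otherwise let $\eta$ be row $i$ of $B_S^{-1}$, for any $i\in S$. On $J_l$ put $w_j=\operatorname{sgn}(\eta_jk_j(l^2))$ for $j\in S$.

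Average (13) over $J_l$. Pass to a subsequence along which $w$ equals a fixed $\bar w$ and the averages of $z$ converge to some $\bar z$. We obtain $\bar w=K^\infty B_S\bar z$. Since $|\bar w_j|=1$, no limit gain is zero. By the choice of signs,
$$\eta B_S\bar z=\sum_{j\in S}\frac{|\eta_j|}{|k_j^\infty|}>0. \tag{14}$$
This excludes the singular case.

In the nonsingular case, Markov's inequality shows that $\sum_{j:C_j\le c}|\eta_j|\ge\|\eta\|_1/2$ with probability at least $3/4$. With positive probability we also have $C_i\le c$. For such an outcome, (14) gives
$$c\ge\bar z_i\ge\frac{\|\eta\|_1}{2c}.$$
Hence $\nu(B)\le2c^2$ throughout $\mathcal F$.

*Necessity in (ii).* Suppose that the gains are positive and $\det B_S<0$. Then $K_S(l^2)B_S$ has a real eigenvalue $-\lambda_l<0$. Choose a left eigenvector $\zeta$ with $\|\zeta\|_1=1$ and $\zeta z(l^2)\ge0$, and put $w_j=\operatorname{sgn}\zeta_j$ on $J_l$.

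The gains converge and $z$ is bounded. For large $l$, (13) therefore gives
$$\tfrac{d}{dt}(\zeta z)\ge\lambda_l\,\zeta z+\tfrac12\quad\text{on }J_l.$$
Thus $\|z((l+1)^2)\|\ge l$, a contradiction. Zero minors were excluded in (i), so $B$ is a P-matrix. ∎

**Remark 1.** With random labels, the size-independent bounds are per node. For the worst node, Theorem 2(b) gives
$$\mathbb E\sup_te^{\mu t}\|x(t)\|\le(c_pn)^{1/p}\qquad\text{for every }p\ge1,$$
so its expected overshoot grows more slowly than any power of $n$. For the gains we prove a tail bound, but no moment bound.

## 4. Scalable adaptive stabilization: System (II) case

In System (II), a jump of $k_i$ makes $u_i$ jump. We avoid this by bumpless switching, as in the velocity implementation of scheduled gains [19]. This also lets us replace $Ax+d$ by a nonlinear term:
$$\dot x=f(t,x)-Bu,\qquad u_i=k_ix_i+o_ie^{-\mu t}. \tag{15}$$
The offset $o_i$ starts at $-x_i(0)$. It is constant between switches of $k_i$, and is reset at each switch so that $u_i$ is continuous. The gain follows (4), (5), now with $z_i=e^{\mu t}u_i$. Thus $u_i(0)=0$ and $k_i(0)=1$. Node $i$ still measures only $x_i$.

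**Theorem 3.** *Let $B,W,\varepsilon$ be as in Theorem 2, and let $\rho\ge1$. Let $f$ be measurable in $t$, and locally Lipschitz in $x$ uniformly on bounded time intervals. Suppose that $\|x(0)\|\le\rho$ and*
$$\|f(t,x)\|\le\rho e^{-\mu t}\quad\text{whenever}\quad\|x\|\le(\|x(0)\|+2)e^{-\mu t}.$$
*There are $M_i$, determined by $W,\beta,\rho,\mu$ and the labels, with properties (a)–(c) of Theorem 2. If they are finite, (15) has a unique global solution with finitely many switches, and*
$$|x_i(t)|\le(|x_i(0)|+2)e^{-\mu t},\qquad|u_i(t)|\le\sigma_{M_i+1}e^{-\mu t},\qquad|k_i(t)|\le\kappa(M_i+1).$$

The hypothesis covers $f=Ax+d$ for data of any given size, after enlarging $\rho$. As in funnel control [20], the state bound does not depend on the plant.

**Proof.** Let $y=e^{\mu t}x$. The function $z$ is continuous and $z_i=k_iy_i+o_i$. Hence $\dot z=K\dot y$ almost everywhere on the maximal solution. Cutting $[0,t]$ as in Lemma 3, and using $z(0)=0$, we get
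$$|y_i(t)-y_i(0)|=\Big|\int_0^t\frac{\dot z_i}{k_i}\,d\tau\Big|\le1+\sum_{\ell\ge1}\frac{2\sigma_{\ell+1}^2}{\kappa(\ell)}<2.$$
Here the first term of the series is $8e^{-e}<0.53$, and the others sum to less than $0.01$. This proves the state bound.

It follows that $v=\mu y+e^{\mu t}f$ satisfies $\|v\|\le\mu(\rho+2)+\rho$. Since $\dot z=K(v-Bz)$, Proposition 1 applies with $\tilde A=0$ and bounds $z$. There are thus finitely many switches, the solution is global, and the stated bounds follow. ∎

**Remark 2.** The dependence on $\nu(B)$ is unavoidable if every subnetwork must be stabilized, even with a centralized controller. Consider
$$\dot x=-\mu x+e^{-\mu t}w-B_Su,$$
where $\eta$ is row $i$ of $B_S^{-1}$ and $w_j=\operatorname{sgn}\eta_j$. Then $\frac d{dt}(\eta y)=\|\eta\|_1-e^{\mu t}u_i$. Boundedness of $y$ forces $\sup_te^{\mu t}|u_i|\ge\|\eta\|_1$. If $B_S$ is singular, the same computation with a left null vector shows that $y$ is unbounded.

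## 5. Application to distributed adaptive synchronization

Consider a leader and $n$ followers with states in $\mathbb R^N$:
$$\dot\xi_0=g(t,\xi_0),\qquad\dot\xi_i=g(t,\xi_i)-b_iu_i,\qquad x_i=\sum_{j=0}^na_{ij}(\xi_i-\xi_j).$$
Follower $i$ measures only $x_i$. The signs of the $b_i$ are unknown. The weights may be directed and signed, with $a_{ii}=0$ and $\sum_j|a_{ij}|\le1$.

Let $\mathcal L$ be the grounded Laplacian, so that $x=(\mathcal L\otimes I_N)\tilde\xi$ with $\tilde\xi_i=\xi_i-\xi_0$. Each follower applies the controller of Section 4 to each coordinate, with $\varepsilon=-1$, $\mu>0$ and independent uniform labels.

**Corollary 1.** *Let $g$ be measurable in $t$ and Lipschitz in $\xi$ on bounded sets, uniformly in $t$. Suppose that*
$$\nu(\mathcal L)\le H,\qquad 1/H\le|b_i|\le H,\qquad\sup_t\|\xi_0(t)\|\le R,\qquad\|\xi_i(0)\|\le R.$$
*Then, almost surely, the gains are eventually constant and*
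$$\|\xi_i(t)-\xi_0(t)\|\le H(4R+2)e^{-\mu t}\quad\text{for all }i,t.$$
*Each moment of $\sup_te^{\mu t}\|u_i(t)\|$ has a bound depending only on its order and on $g,N,H,R,\mu$.*

**Proof.** The vector $x$ satisfies (15) with
$$B=(\mathcal L\operatorname{diag}\{b_i\})\otimes I_N,\qquad f=(\mathcal L\otimes I_N)\big(g(t,\xi_0+\tilde\xi_j)-g(t,\xi_0)\big)_{j=1}^n.$$
We have $\|B\|\le2H$, $\nu(B)\le H^2$, $\|x(0)\|\le4R$ and $\|\tilde\xi\|\le H\|x\|$. Let $\lambda$ be a Lipschitz constant of $g$ on the ball of radius $R+H(4R+2)$. Then $\|f\|\le2\lambda H\|x\|$ for $\|x\|\le4R+2$, and Theorem 3 applies. ∎

**Remark 3.** The corollary assumes a bounded leader and needs no QUAD condition. For nonnegative weights with unit row sums, $\nu(\mathcal L)=\|\mathcal L^{-1}\|$. This is the largest mean time for the random walk with transition probabilities $a_{ij}$ to reach the leader. The bounds then depend on the graph only through this hitting time.

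## 6. Conclusions

For System (I) with bounded row sums, scalable stabilization by local adaptive gains is equivalent to uniform invertibility of the principal submatrices of $B$. With positive gains it is equivalent to this condition together with the P-matrix property. One randomized law, in two sign versions, attains these conditions without knowledge of the network. Its bumpless form covers System (II) and leader-following synchronization.

The analysis assumes exact measurements and no delays or actuator dynamics, and the gain schedule is far too steep for direct use. We have not addressed the integral law of [1], or System (II) without an offset. We also leave open whether identical deterministic laws can be scalable under the same conditions.

## 7. Appendix

### 7.1 Proof of Lemma 1

The first two bounds follow from Definition 4. Let $F=S\setminus\{i\}$. Since $\eta B$ vanishes on $F$, we have $\eta_F=-\eta_iB_{iF}B_F^{-1}$, where $B_{iF}$ is row $i$ of $B$ restricted to $F$. Hence $\|\eta\|_1\le(1+\beta^2)|\eta_i|$, and
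$$1=(\eta B)_i\le\beta\|\eta\|_1\le2\beta^3|\eta_i|.$$
Finally, $\eta_i=\det B_F/\det B_S$ by Cramer's rule. ∎

### 7.2 Proof of Lemma 2

Put $G^0=G$ and, for $r=1,\dots,L$,
$$G^r=G^{r-1}\cup\Big\{j:\sum_{l\in G^{r-1}}w_{jl}\ge1/L\Big\}.$$
Then $\mathbf 1_{G^r}\le(I_n+LW)\mathbf 1_{G^{r-1}}$ entrywise. Since $Q_L(i,G)<1$, it follows that $i\notin G^L$.

The $L$ sets $G^r\setminus G^{r-1}$ are disjoint. For some $r$, therefore,
$$\sum_{j\in G^r\setminus G^{r-1}}|\eta_j|\le\beta/L.$$
Let $U=G^{r-1}$. Write $\eta=\eta'+\eta''$, with $\eta'$ supported on $U\cap S$ and $\eta''$ supported outside $U$.

A row $j\notin G^r$ satisfies $\sum_{l\in U}|b_{jl}|\le\beta/L$, and every row has absolute sum at most $\beta$. Thus
$$\sum_{l\in U}|(\eta''B)_l|\le\frac\beta L\,\beta+\beta\,\frac\beta L=\frac{2\beta^2}L .$$
Since $i\notin U$, the row $\eta B$ vanishes on $U\cap S$. On that set, $\eta'B=-\eta''B$. Multiplying by $B_{U\cap S}^{-1}$ gives $\|\eta'\|_1\le2\beta^3/L$; if $U\cap S$ is empty, then $\eta'=0$. Since $G\subseteq U$,
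$$\sum_{l\in G}|(\eta B)_l|\le\frac{2\beta^2}L+\frac{2\beta^4}L\le\frac{4\beta^4}L .\qquad∎$$

## References

[1] Z. Sun, A. Rantzer, Z. Li, A. Robertsson. Distributed adaptive stabilization. *Automatica* 129 (2021), 109616. arXiv:2105.14004.

[2] C. I. Byrnes, J. C. Willems. Adaptive stabilization of multivariable linear systems. *Proc. 23rd IEEE Conf. Decision and Control* (1984), 1574–1577.

[3] R. D. Nussbaum. Some remarks on a conjecture in parameter adaptive control. *Systems Control Lett.* 3 (1983), 243–246.

[4] B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems Control Lett.* 6 (1985), 87–91.

[5] A. Ilchmann, H. Logemann. High-gain adaptive stabilization of multivariable linear systems – revisited. *Systems Control Lett.* 18 (1992), 355–364.

[6] D. E. Miller, E. J. Davison. An adaptive controller which provides an arbitrarily good transient and steady-state response. *IEEE Trans. Automat. Control* 36 (1991), 68–81.

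[7] P. A. Ioannou. Decentralized adaptive control of interconnected systems. *IEEE Trans. Automat. Control* 31 (1986), 291–298.

[8] D. T. Gavel, D. D. Šiljak. Decentralized adaptive control: structural conditions for stability. *IEEE Trans. Automat. Control* 34 (1989), 413–426.

[9] S. Dashkovskiy, S. Pavlichkov. Stability conditions for infinite networks of nonlinear systems and their application for stabilization. *Automatica* 112 (2020), 108643.

[10] H. E. Psillakis. PI consensus error transformation for adaptive cooperative control of nonlinear multi-agent systems. arXiv:1803.09362.

[11] G. Wang, Z. Zuo, P. Li, Z. Ding. A review of distributed control of multi-agent systems with unknown control directions: a Nussbaum-function perspective. 2026.

[12] M. E. Fisher, A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.* 54 (1958), 417–425.

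[13] A. Locatelli, N. Schiavoni. A necessary and sufficient condition for the stabilisation of a matrix and its principal submatrices. *Linear Algebra Appl.* 436 (2012), 2311–2314.

[14] Z. Sun. A gallery of diagonal stability conditions with structured matrices (and review papers). arXiv:2301.01272.

[15] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM J. Comput.* 15 (1986), 1036–1053.

[16] H. N. Nguyen, K. Onak. Constant-time approximation algorithms via local improvements. *Proc. 49th IEEE FOCS* (2008), 327–336.

[17] S. Demko, W. F. Moss, P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43 (1984), 491–499.

[18] A. Girão, T. Kittipassorn, K. Popielarz. Generalised majority colourings of digraphs. arXiv:1701.03780.

[19] I. Kaminer, A. M. Pascoal, P. P. Khargonekar, E. E. Coleman. A velocity algorithm for the implementation of gain-scheduled controllers. *Automatica* 31 (1995), 1185–1191.

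[20] A. Ilchmann, E. P. Ryan, C. J. Sangwin. Tracking with prescribed transient behaviour. *ESAIM Control Optim. Calc. Var.* 7 (2002), 471–493.

[21] R. A. Horn, C. R. Johnson. *Topics in Matrix Analysis.* Cambridge University Press, 1991.
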